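# Critical Regularization in Multi-class Support Vector Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

The amount of regularization that multi-class support vector machines (SVMs) need for consistency is determined exactly. Doğan, Glasmachers, and Igel proved that five machines with a shrinking Gaussian kernel are universally consistent if $\ell C\le 1/d$, for $\ell$ examples and $d$ classes, and asked about larger values. We show that the bound can be raised to $8/d$ for the Weston & Watkins machine, to $d/(d-2)$ for one-vs-all, and to $2d/(d-2)$ for maximum margin regression, and no further. The machine of Lee, Lin, & Wahba tolerates every finite bound. The ATS machine, so far regarded as Fisher consistent, has the finite threshold $d/(d-2)$ for $d\ge4$.

The same constants govern distributions with a density, once $\ell C$ is multiplied by the integral of the kernel and by the density bound. This enlarges the admissible range of $C$ by a diverging factor. Just above the threshold, we construct a bounded density on which the machines are inconsistent under every tie-breaking rule.

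**Keywords:** multi-class support vector machines, universal consistency, regularization, Gaussian kernel

## 1. Introduction

The consistency of binary support vector machines (SVMs) is usually derived from the Fisher consistency of the hinge loss, by letting the influence of the regularizer vanish (Steinwart, 2002). With three or more classes this route is often closed. The loss of Lee, Lin, and Wahba (LLW, 2004) is Fisher consistent. The losses of Weston and Watkins (WW, 1999), maximum margin regression (MMR, Szedmak et al., 2006), and one-vs-all (OVA) are not (Liu, 2007; Tewari and Bartlett, 2007; Doğan et al., 2016). Their risk minimizers can assign equal scores to classes of different probability. Wang and Scott (2020) described these ties for the WW loss in terms of ordered partitions.

Doğan et al. (2016, Theorem 8) discovered that regularization can remove this defect. They considered the four machines above and ATS, which is OVA with a sum-to-zero constraint. All five are universally consistent with a suitably shrinking Gaussian kernel if $\ell C\le1/d$. In that range every dual variable is at its upper bound, and the SVM is a kernel density rule. The authors left open what happens between this range and the regime $\ell C\to\infty$. There, the solution need not be a kernel density rule, yet the regularizer remains influential.

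The other close predecessor of this study is the work of Vert and Vert (2006) on binary and one-class SVMs. They held the regularization parameter fixed for a normalized, shrinking Gaussian kernel. For sufficiently regular densities they proved convergence to the solution of a pointwise regularized problem, and hence consistency. We take this scaling and the idea of a pointwise limit from them. From Doğan et al. we take the comparison with kernel rules and the use of single-point counterexamples.

We close the gap for all five machines by computing a critical constant for each. We then show that this constant also marks the limit of consistency in the scaling of Vert and Vert, where the binary SVM has no such limit. This second result does not follow from Fisher inconsistency. Ties in a pointwise limit say nothing about the predictions at finite bandwidth, and we have to force the wrong class to win.

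Section 2 introduces the machines and states the two theorems. Section 3 computes the critical constants. Section 4 treats arbitrary distributions, and Section 5 treats distributions with a density.

## 2. Multi-class Machines and Their Critical Constants

Let $X=\mathbb R^p$ and $Y=\{1,\dots,d\}$ with $d\ge3$. The examples $(x_1,y_1),\dots,(x_\ell,y_\ell)$ are drawn independently from a distribution $P$ with input marginal $\mu$. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the 1-norm, and $\operatorname{vol}$ for Lebesgue measure. The unit vectors of $\mathbb R^d$ are $e_1,\dots,e_d$, and their sum is $\mathbf 1$. The orthogonal projection of $q\in\mathbb R^d$ onto $V_0=\{v:\sum_c v_c=0\}$ is denoted by $\bar q$.

### 2.1 Loss Functions

Each machine returns the minimizer $f_\ell$ of

$$\frac12\sum_{c}\|f_c\|^2+C\sum_{i=1}^{\ell}L(f(x_i),y_i),\qquad L(v,y)=\sum_{a\in\mathcal A_y}\max\{0,1-\langle a,v\rangle\},$$

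among functions $f:X\to V$ whose components lie in the reproducing kernel Hilbert space of $k_\gamma(x,x')=e^{-\gamma|x-x'|^2}$. Table 1 lists $V$ and $\mathcal A_y$. The normalization is that of Doğan et al. (2016), and there is no offset term, as in their proof. For WW the restriction to $V_0$ does not change the minimizer.

| machine | $V$ | elements of $\mathcal A_y$ (all $c\ne y$) | $Aq$ | $\kappa^*$ |
|---|---|---|---|---|
| WW | $V_0$ | $(e_y-e_c)/2$ | $\frac d2\bar q$ | $8/d$ |
| OVA | $\mathbb R^d$ | $e_y,\ -e_c$ | $2q-(\sum_cq_c)\mathbf 1$ | $d/(d-2)$ |
| MMR | $V_0$ | $\bar e_y$ | $\bar q$ | $2d/(d-2)$ |
| ATS | $V_0$ | $\bar e_y,\ -\bar e_c$ | $2\bar q$ | $d/(d-2)$ if $d\ge4$; $\infty$ if $d=3$ |
| LLW | $V_0$ | $-\bar e_c$ | $\bar q$ | $\infty$ |

Table 1: The machines, the linear maps $Aq=\sum_yq_y\sum_{a\in\mathcal A_y}a$, and the critical constants $\kappa^*$.

In every case $A$ maps $\mathbb R^d$ onto $V$, and there is a constant $\alpha>0$ with

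$$(Aq)_y-(Aq)_c=\alpha(q_y-q_c).\tag{1}$$

The prediction at $x$ is a maximizing index of $f_\ell(x)$. Ties are resolved by a possibly randomized rule that depends only on this vector. Let $\mathcal R$ be the 0-1 risk and $\mathcal R^*$ the Bayes risk. A machine is *consistent* for $P$ if $\mathbb E\mathcal R(f_\ell)\to\mathcal R^*$, and *universally consistent* if this holds for all $P$.

### 2.2 Consistency Thresholds

For deterministic positive sequences $C(\ell)$ and $\gamma(\ell)$, put

$$\kappa_\ell=\ell\,C(\ell),\qquad \tau_\ell=\ell\,C(\ell)\,\big(\pi/\gamma(\ell)\big)^{p/2}.$$

The usual bandwidth conditions are

$$\gamma(\ell)\to\infty,\qquad \ell\,\gamma(\ell)^{-p/2}\to\infty.\tag{2}$$

Doğan et al. proved that (2) and $\kappa_\ell\le1/d$ imply universal consistency. The exact statement is the following.

**Theorem 1** *A machine with $\kappa^*<\infty$ is universally consistent if and only if (2) holds and*

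$$\limsup_{\ell\to\infty}\kappa_\ell\le\kappa^*.$$

*A machine with $\kappa^*=\infty$ and bounded $(\kappa_\ell)$ is universally consistent if and only if (2) holds. In these consistent cases $\mathcal R(f_\ell)\to\mathcal R^*$ almost surely.*

If $\mu$ has a density, much weaker regularization is enough.

**Theorem 2** *Assume (2), and let $(\tau_\ell)$ be bounded. For $0<M<\infty$, a machine is consistent for all $P$ whose marginal has a Lebesgue density bounded by $M$ if and only if*

$$M\limsup_{\ell\to\infty}\tau_\ell\le\kappa^*.$$

*It is consistent for all $P$ whose marginal has a Lebesgue density if and only if $\tau_\ell\to0$ or $\kappa^*=\infty$. Both statements hold even if tie-breaking depends on the training data.*

In particular, every sequence $C(\ell)\to0$ gives consistency for all densities with a suitable bandwidth. One can choose $\gamma$ so that $\ell\gamma^{-p/2}=\min\{C^{-1/2},\ell^{1/2}\}$.

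### 2.3 Optimality Conditions

Let $\Xi(v,y)$ be the negative subdifferential of $L(\cdot,y)$ at $v\in V$. It consists of the sums $\sum_{a\in\mathcal A_y}\beta_aa$ with $\beta_a\in[0,1]$, where $\beta_a=1$ if $\langle a,v\rangle<1$ and $\beta_a=0$ if $\langle a,v\rangle>1$. Its elements have norm at most $d$, and $\Xi(v,y)=\{Ae_y\}$ if $|v|<1$. The SVM solution satisfies

$$f_\ell=C\sum_ik_\gamma(\cdot,x_i)\,\xi_i,\qquad \xi_i\in\Xi(f_\ell(x_i),y_i).\tag{3}$$

As in the standard stability analysis of SVMs (Steinwart and Christmann, 2008, Chapter 5), we use convexity in the form

$$\langle\xi-\xi',v-v'\rangle\le0\quad\text{for }\xi\in\Xi(v,y),\ \xi'\in\Xi(v',y).\tag{4}$$

## 3. The Regularized Risk at a Single Point

For class weights $q\in[0,\infty)^d$, let $u(q)$ minimize $\frac12|v|^2+\sum_yq_yL(v,y)$ over $V$. It is the unique solution of

$$v\in\sum_yq_y\,\Xi(v,y).\tag{5}$$

If $v\in r+\sum_yq_y\Xi(v,y)$, then (4) gives $|v-u(q)|^2\le\langle r,v-u(q)\rangle$, so

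$$|v-u(q)|\le|r|.\tag{6}$$

In particular, $|u(q)-u(q')|\le d|q-q'|_1$. Define $U(t,\nu)=u(t\nu)/t$ for $t>0$, and $U(0,\nu)=A\nu$. Since $U(t,\nu)=A\nu$ whenever $td|\nu|_1<1$, the function $U$ is continuous on $[0,\infty)\times[0,\infty)^d$.

We now write out (5). Put $s=|q|_1$, and let $\operatorname{clip}$ denote projection onto $[-1,1]$.

- For OVA, $v_c=\operatorname{clip}(2q_c-s)$.
- For WW, $2v_y=\sum_{c\ne y}(b_{yc}-b_{cy})$ with $b_{yc}\in[0,q_y]$. Here $b_{yc}=q_y$ if $v_y-v_c<2$, and $b_{yc}=0$ if $v_y-v_c>2$.
- For the other machines, $v\in V_0$ and $v_c=b_c+b_0$ for some $b_0\in\mathbb R$. The values of $b_c$ are given below. At $v_c=\pm1$, every value between the two adjacent entries is allowed.

$$\begin{array}{c|ccc}&v_c<-1&-1<v_c<1&v_c>1\\\hline \text{MMR}&q_c&q_c&0\\ \text{ATS}&s+q_c&2q_c&q_c\\ \text{LLW}&s&q_c&q_c\end{array}\tag{7}$$

### 3.1 Below the Critical Constant

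**Lemma 3** *If $t\in[0,\infty)$, $\nu\in[0,\infty)^d$, and $t|\nu|_1\le\kappa^*$, then $\arg\max U(t,\nu)\subset\arg\max\nu$.*

**Proof** For $t=0$ use (1). Otherwise put $q=t\nu$ and $v=u(q)$. Suppose that $c$ maximizes $v$ while $q_y>q_c$ for some $y$. Then $s>2q_c$. Let $m$ minimize $v$. In each case we obtain $s>\kappa^*$ or a direct contradiction.

For OVA we have $v_c<0$. Thus $v_y\le v_c$ forces $v_c=-1$, and hence $v=-\mathbf 1$. It follows that $2q_n-s\le-1$ for all $n$, strictly for $n=c$. Summing gives $(d-2)s>d$.

For WW, $v_c-v_m<2$ would imply $v=Aq$, contrary to (1). Moreover, $b_{nc}=q_n$ for $n\neq c$ and $b_{mn}=q_m$ for $n\ne m$. Hence $2v_c\le dq_c-s$ and $2v_m\ge dq_m-s$. This gives $4\le d(q_c-q_m)<ds/2$.

For the remaining machines, $v_c\ge0$ and $b_y\le b_c$. For LLW this contradicts $b_c=q_c<q_y\le b_y$. For MMR ($\alpha=1$) and ATS ($\alpha=2$) we have $b_y\le b_c\le\alpha q_c<\alpha q_y$. By (7), $v_c\ge v_y\ge1$, and the sum-to-zero constraint gives $v_m\le-2/(d-2)$. Therefore

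$$\frac d{d-2}\le b_c-b_m\le\alpha q_c<\frac{\alpha s}2.$$

Finally, for ATS with $d=3$ we have $v_m\le-2$. Then $b_m\ge s>b_c$, which is impossible. ■

### 3.2 Above the Critical Constant

Beyond $\kappa^*$, the solution can lose all information about which of the two leading classes is more likely.

**Lemma 4** *Let $\kappa^*<\kappa\le\infty$. There is a probability vector $\nu^\circ$ with $\nu_1^\circ=\nu_2^\circ=\max_c\nu_c^\circ$ and the following property. For finite $t$ near $\kappa$, and probability vectors $\nu$ near $\nu^\circ$ with the same support, $u(t\nu)$ depends only on $(t,\nu_3,\dots,\nu_d)$.*

**Proof** For OVA take $\nu^\circ=\mathbf 1/d$. Nearby, $u(t\nu)=-\mathbf 1$. For MMR take $\nu^\circ=(e_1+e_2)/2$. Nearby, $t\nu_1,t\nu_2\ge d/(d-2)$, and (7) gives $u(t\nu)=\frac d{d-2}(\bar e_1+\bar e_2)$.

For WW and ATS take $\nu^\circ=\frac z2(e_1+e_2)+\varepsilon\mathbf 1$ with $\varepsilon=(1-z)/d$. We choose $z<1$ slightly above $\kappa^*/\kappa$, so that

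$$z/2-\varepsilon<\kappa^*/\kappa<z.\tag{8}$$

For WW, the vector $v=2(\bar e_1+\bar e_2)$ solves (5) if

$$A\nu-v/t=\sum_{j\le2<c}m_{jc}\,(e_j-e_c)/2\quad\text{for some }m_{jc}\in[0,\nu_j].$$

At $(\kappa,\nu^\circ)$ this holds with $m_{jc}=(z-\kappa^*/\kappa)/2\in(0,\nu_j^\circ)$. The vectors on the right span $V_0$, so the system remains solvable after small changes of $(1/t,\nu)$.

For ATS we have $d\ge4$. Put $q=t\nu$, and let $q_-$ and $q_+$ be the minimum and maximum of $q_3,\dots,q_d$. By (8), near $(\kappa,\nu^\circ)$,

$$q_+\le q_j,\qquad q_j-2q_-\le\kappa^*\le2q_j-2q_+\qquad(j=1,2).$$

Since $1-\kappa^*=-2/(d-2)\in[-1,0)$, the intermediate value theorem gives

$$b_0\in[1-\kappa^*-2q_+,\ 1-\kappa^*-2q_-]\quad\text{with}\quad\sum_{c\ge3}\operatorname{clip}(2q_c+b_0)=-2.$$

Take the smallest such $b_0$. Set $v_1=v_2=1$ and $v_c=\operatorname{clip}(2q_c+b_0)$ for $c\ge3$. We have $q_+\le q_j\le1-b_0\le2q_j$ for $j=1,2$, and $-1-b_0\le2q_+\le s$. These inequalities verify (7) at the coordinates equal to $\pm1$, and it is immediate at the others. Thus $v=u(q)$, and $v$ depends only on $q_3,\dots,q_d$. ■

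**Corollary 5** *For $d\ge4$ the ATS loss is not Fisher consistent. That is, a minimizer of the conditional risk can have a maximal component at a class that is not Bayes-optimal.*

**Proof** Use the preceding construction with $\kappa=\infty$ and $\nu_1>\nu_2$. For large $t$, the vector $u(t\nu)$ lies in $[-1,1]^d$ and its first two components equal $1$. Each limit point as $t\to\infty$ has the same properties and minimizes $\sum_y\nu_yL(\cdot,y)$. ■

For instance, $(1,1,-1,-1)$ minimizes the risk for $\nu=(0.28,0.26,0.24,0.22)$. The ATS assertions in Corollary 1 and Theorem 7 of Doğan et al. (2016) therefore fail for $d\ge4$; see also Proposition 7 below. They rest on the analysis of Liu and Yuan (2011), whose target margin for the true class is $d-1$, whereas ATS uses $1$.

## 4. Consistency for Arbitrary Distributions

Theorem 1 follows from the three propositions of this section.

### 4.1 Sufficiency

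Let $W_i(x)=k_\gamma(x,x_i)/\sum_jk_\gamma(x,x_j)$. We use the following theorem of Devroye and Krzyżak (1989). If $(x_i,z_i)$ are i.i.d., the $z_i$ are bounded, and (2) holds, then for every input marginal $\mu$,

$$\int\Big|\sum_iW_i(x)z_i-\mathbb E[z_1\mid x_1=x]\Big|\,\mathrm d\mu(x)\to0\quad\text{almost surely.}\tag{9}$$

**Proposition 6** *Assume (2), and let $(\kappa_\ell)$ be bounded. If $\mu(\{x\})\limsup\kappa_\ell\le\kappa^*$ for every $x$, then $\mathcal R(f_\ell)\to\mathcal R^*$ almost surely.*

**Proof** Put $K=\sup\kappa_\ell$. For $n\in\mathbb N$ define

$$m_n(x)=\int k_n(x,x')\,\mathrm d\mu(x'),\qquad E_n=\{x:dKm_n(x)\ge1/2\}.$$

Since $m_n(x)\downarrow\mu(\{x\})$, the sets $E_n$ decrease to a finite set $E_\infty$ of atoms. All limits below hold almost surely.

*Points outside $E_n$.* Fix $n$. The empirical version $\hat m_n$ converges uniformly to $m_n$, by the strong law of large numbers in the Hilbert space of $k_n$. Once $\gamma\ge n$, (3) gives $|f_\ell|\le dK\hat m_n$. Hence, for all large $\ell$,

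$$|f_\ell|<1\text{ outside }E_n,\qquad \xi_i=Ae_{y_i}\text{ whenever }x_i\notin E_n.\tag{10}$$

The vector $S(x)=\sum_iW_i(x)\xi_i$ is a positive multiple of $f_\ell(x)$, and (10) implies

$$\Big|S-A\sum_iW_ie_{y_i}\Big|\le2d\sum_iW_i1_{E_n}(x_i).$$

Let $\eta(x)$ be the vector of conditional class probabilities. Applying (9) to the class indicators and to $1_{E_n}(x_i)$ gives $\int_{X\setminus E_n}|S-A\eta|\,\mathrm d\mu\to0$. By (1), the conditional excess risk is at most $2|S-A\eta|/\alpha$. So the excess risk outside $E_n$ tends to zero.

*Atoms.* Let $x\in E_\infty$ and $\nu_y=P(\{(x,y)\})$. The corresponding empirical frequencies converge to $\nu$. Also, $\ell^{-1}\sum_{x_i\ne x}k_\gamma(x,x_i)\to0$, because its upper limit is at most $m_n(x)-\mu(\{x\})$ for every $n$. By (3) and convexity of the sets $\Xi$,

$$f_\ell(x)\in r_\ell+\sum_y\kappa_\ell\nu_y\,\Xi(f_\ell(x),y),\qquad|r_\ell|=o(\kappa_\ell).$$

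By (6), every limit point of the bounded sequence $f_\ell(x)/\kappa_\ell$ equals $U(t,\nu)$ for some $t\le\limsup\kappa_\ell$. Lemma 3 shows that the prediction at $x$ is eventually Bayes-optimal.

Consequently $\limsup\mathcal R(f_\ell)-\mathcal R^*\le\mu(E_n\setminus E_\infty)$. Letting $n\to\infty$ completes the proof. ■

### 4.2 Necessity

No other choice of normalized kernel can raise the threshold.

**Proposition 7** *If $\limsup\kappa_\ell>\kappa^*$, the machine is not universally consistent. This holds for every sequence of kernels with $k(0,0)=1$.*

**Proof** Pass to a subsequence with $\kappa_\ell\to\kappa\in(\kappa^*,\infty]$, and take $\nu^\circ$ from Lemma 4. Consider the two distributions concentrated at $x=0$ with label probabilities $\nu^\pm=\nu^\circ\pm\delta(e_1-e_2)$, for a small $\delta>0$. Their unique Bayes classes are $1$ and $2$.

We have $f_\ell(0)=u(\kappa_\ell\hat\nu)$, where $\hat\nu$ is the vector of label frequencies. With probability tending to one, this is a function of $(\hat\nu_3,\dots,\hat\nu_d)$, whose law is the same under both distributions. Hence the two probabilities of predicting the Bayes class sum to at most $1+o(1)$. ■

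**Proposition 8** *Let $(\kappa_\ell)$ be bounded with $\limsup\kappa_\ell\le\kappa^*$. Then universal consistency implies (2).*

**Proof** Put $\nu=(2e_1+e_2)/3$. Suppose first that $\gamma\le\gamma_0$ and $\kappa_\ell\to t$ along a subsequence. Let $P$ put mass $\nu_y$ on $(z_y,y)$ for $y=1,2$, where $z_1\ne z_2$. Set $\varepsilon=\gamma_0|z_1-z_2|^2$.

By (3), there is a vector $w=\sum_y\hat\nu_y\xi_y$ with $\xi_y\in\Xi(f_\ell(z_y),y)$ and $|f_\ell(z_y)/\kappa_\ell-w|\le d\varepsilon$ for $y=1,2$. Write $U(\kappa_\ell,\hat\nu)=\sum_y\hat\nu_y\zeta_y$ according to (5). Then (4) gives

$$|w-U(\kappa_\ell,\hat\nu)|^2\le\sum_y\hat\nu_y\big\langle\xi_y-\zeta_y,\,w-f_\ell(z_y)/\kappa_\ell\big\rangle\le2d^2\varepsilon.$$

By Lemma 3, class $1$ is the unique maximizer of $U(t,\nu)$. For small $\varepsilon$ it is therefore eventually predicted at $z_2$, and the machine is inconsistent. Thus $\gamma\to\infty$ is necessary.

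Suppose next that $\gamma\ge c\,\ell^{2/p}$ along a subsequence, with $c>0$. Take uniform inputs on $[0,1]^p$ and independent labels with law $\nu$. Now $E_n$ is empty for large $n$. The proof of (10) used only $\gamma\to\infty$, so eventually the machine predicts a class of largest total kernel weight.

Fix an interior point $x$ and put $z_i=\ell^{1/p}(x_i-x)$. Choose $R\ge1$ with $\int_{|z|>R}e^{-c(|z|^2-1)}\mathrm dz\le1/4$. Consider the event that exactly one $z_i$ has norm at most $R$, and that this point has norm at most $1$ and label $2$. Its probability has a positive limit independent of $x$.

Given this event, each other $z_j$ has density at most $2/\ell$ for large $\ell$. The total weight of the other points, relative to that of the distinguished point, thus has expectation at most $1/2$. By Markov's inequality, class $2$ wins with conditional probability at least $1/2$. Fatou's lemma gives a non-vanishing expected excess risk. ■

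## 5. Consistency for Distributions with a Density

Throughout this section we assume (2). We describe $P$ by its vector $\rho=(\rho_1,\dots,\rho_d)$ of joint class densities, so that $\mu$ has density $|\rho|_1$. Let $G_\ell(x)=(\gamma/\pi)^{p/2}e^{-\gamma|x|^2}$. By (2), these functions form an approximate identity, and $G_\ell(0)/\ell\to0$. Equation (3) becomes

$$f_\ell/\tau_\ell=\frac1\ell\sum_iG_\ell(\cdot-x_i)\,\xi_i.$$

### 5.1 Local Approximation

An approximate solution of the population optimality condition on a set $B$ determines the SVM on $B$, regardless of the distribution elsewhere.

**Lemma 9** *Let $B$ be a Borel set of finite volume. Let $f_\ell$ be trained on $\ell$ examples with class densities $\rho^\ell$, where $|\rho^\ell|_1\le\varrho$ for an integrable function $\varrho$ that is bounded on $B$. For $x\in B$, let $F_\ell(x)\in V$ and $\zeta_\ell(x,y)\in\Xi(\tau_\ell F_\ell(x),y)$ be deterministic and measurable. Put $g_\ell=1_B\sum_y\rho_y^\ell\,\zeta_\ell(\cdot,y)$. Then*

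$$\int_B|G_\ell*g_\ell-F_\ell|\to0\quad\text{implies}\quad\mathbb E\int_B|f_\ell/\tau_\ell-F_\ell|\to0.$$

**Proof** We drop the index $\ell$ and write $\zeta_i=\zeta(x_i,y_i)$. Define the vector measure $\sigma=\ell^{-1}\sum_{x_i\in B}(\xi_i-\zeta_i)\delta_{x_i}$ and put $D=G*\sigma$. On $B$ we have $|f/\tau-F-D|\le r$, where

$$r(x)=\frac d\ell\sum_{x_i\notin B}G(x-x_i)+\Big|\frac1\ell\sum_{x_i\in B}G(x-x_i)\zeta_i-F(x)\Big|.$$

A variance bound gives

$$\mathbb Er\le d\,G*(\varrho1_{X\setminus B})+|G*g-F|+d\sqrt{G(0)\,(G*\varrho)/\ell}.$$

The integral over $B$ of each term tends to zero. For the first this follows from $L^1$ convergence of the approximate identity, for the second from the assumption, and for the third from the Cauchy–Schwarz inequality.

By (4), $\int\langle f/\tau-F,\mathrm d\sigma\rangle\le0$. Since $0\le\hat G\le1$, Plancherel's theorem yields

$$\|D\|_{L^2}^2=\int\hat G^2|\hat\sigma|^2\le\int\hat G|\hat\sigma|^2=\int\langle D,\mathrm d\sigma\rangle\le\frac{2d}\ell\sum_{x_i\in B}r(x_i).$$

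Replacing one example by an independent copy changes the function $r$ by at most $2dG(0)/\ell$. Therefore

$$\mathbb E\|D\|_{L^2}^2\le2d\int_B\varrho\,\mathbb Er+4d^2G(0)/\ell\to0.$$

The claim follows because $B$ has finite volume. ■

This gives the sufficiency statements of Theorem 2.

**Proposition 10** *If $(\tau_\ell)$ is bounded and $|\rho|_1\limsup\tau_\ell\le\kappa^*$ almost everywhere, the machine is consistent for $P$.*

**Proof** It suffices to consider subsequences with $\tau_\ell\to\tau$. Let $B=\{x:|x|\le n,\ |\rho(x)|_1\le n\}$ and $F_\ell=U(\tau_\ell,\rho)$. By (5), we can choose $\zeta_\ell$ so that $g_\ell=1_BF_\ell$. Taking the tuple $(\zeta_\ell(x,y))_y$ of least norm makes this choice measurable.

By dominated convergence, $g_\ell\to1_BU(\tau,\rho)$ in $L^1$, and $G_\ell*g_\ell$ has the same limit. Lemma 9 gives $\mathbb E\int_B|f_\ell/\tau_\ell-U(\tau,\rho)|\to0$. By Lemma 3, at almost every $x$ all vectors sufficiently close to $U(\tau,\rho(x))$ have only Bayes-optimal maximizers. So the expected excess risk on $B$ tends to zero. Finally, $\mu(B)\to1$ as $n\to\infty$. ■

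### 5.2 Oscillating Solutions

For the converse we construct periodic solutions of the population optimality condition. Their class weights are constant outside an arbitrarily small set, yet their predictions are wrong on a fixed fraction of the period.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $0<\lambda<1$, let $T_\lambda$ be the Gaussian convolution on $\mathbb T$ that multiplies the $n$-th Fourier coefficient by $\lambda^{n^2}$.

We need Lyapunov's convexity theorem in the following form (Dvoretzky et al., 1951). On a finite non-atomic measure space, let $\phi$ be an integrable $\mathbb R^n$-valued function and $w$ a measurable $[0,1]$-valued function. Then $\int_E\phi=\int w\phi$ for some measurable set $E$.

**Lemma 11** *Let $\kappa^*<\kappa<\infty$. There are $c_0>0$ and $q^0\in[0,\infty)^d$ with $|q^0|_1\le\kappa$ such that the following holds for every $\delta>0$. There exist $\lambda\in(0,1)$, a continuous $v:\mathbb T\to V$, and measurable functions $q:\mathbb T\to[0,\infty)^d$ and $\zeta(t,y)\in\Xi(v(t),y)$ satisfying:*

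1. *$v=T_\lambda\sum_yq_y\,\zeta(\cdot,y)$.*
2. *$|q|_1\le\kappa$ everywhere, and $q=q^0$ outside a set of measure at most $\delta$.*
3. *On a compact set $Z$ of measure at least $c_0$, we have $q=q^0$ and $\arg\max v\cap\arg\max q^0=\emptyset$.*

**Proof** *Step 1: The constant weights.* For OVA let $q^*=\mathbf 1/(d-2)$. For the other machines let $q^*$ be $\frac{\kappa^*}2(e_1+e_2)$ plus a small positive multiple of $\mathbf 1$. Then $q^*$ has positive entries and $|q^*|_1<\kappa$. Table 2 lists $v^*=Aq^*$, together with sets $\Gamma_j\subset\bigcup_y\mathcal A_y$ and vectors $w_j\in V$ for $j=1,2$.

| machine | $v^*$ | $\Gamma_j$ | $w_j$ |
|---|---|---|---|
| WW | $2(\bar e_1+\bar e_2)$ | $\{(e_j-e_c)/2:c\ge3\}$ | $2\bar e_j$ |
| MMR | $\frac d{d-2}(\bar e_1+\bar e_2)$ | $\{\bar e_j\}$ | $e_j-e_3$ |
| ATS | $\frac d{d-2}(\bar e_1+\bar e_2)$ | $\{\bar e_j\}$ if $d\ge5$; $\{\bar e_j,-\bar e_{j+2}\}$ if $d=4$ | $e_j-e_{j+2}$ |
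| OVA | $-\mathbf 1$ | $\Gamma_1=\{-e_1\}$, $\Gamma_2=\{-e_c:c\ge2\}$ | $w_1=-e_1$, $w_2=e_1-\mathbf 1$ |

Table 2: The hinge terms that reach their kinks at the critical point, and directions that move them separately.

Define

$$n_a(q)=\sum_{y:\,a\in\mathcal A_y}q_y,\qquad A_jq=\sum_{a\in\Gamma_j}n_a(q)\,a.$$

Substitution from the table verifies three facts.

(a) Every $a\in\bigcup_y\mathcal A_y$ satisfies $\langle a,v^*\rangle\le1$, with equality exactly on $\Gamma=\Gamma_1\cup\Gamma_2$.

(b) For $a\in\Gamma_j$, we have $\langle a,w_j\rangle=1$ and $\langle a,w_{3-j}\rangle=0$.

(c) Class $1$ maximizes $v^*$, and the set $Y^*$ of other maximizers is non-empty. For all $c\in Y^*$,

$$\langle e_1-e_c,w_1\rangle=-\langle e_1-e_c,w_2\rangle=\chi,\qquad\langle e_1-e_c,A_1q^*\rangle\ne0,$$

where $\chi=2,1,1,-1$ in the four rows, respectively.

Let $R:V\to\mathbb R^d$ be a linear right inverse of $A$. Fix $\beta>0$ and a neighborhood of $q^*$ such that $q+Rr$ is non-negative with $|q+Rr|_1\le\kappa$ whenever $q$ is in this neighborhood and $|r|\le2\beta$.

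For small $\theta>0$ put $\theta_1=\theta$ and $\theta_2=\theta^2$. Since $A$ is onto, there is $q^0=q^*+O(\theta)$ with

$$(A-\theta_1A_1-\theta_2A_2)q^0=v^*.\tag{11}$$

For $c\in Y^*$, (1) and (11) give $\alpha(q_1^0-q_c^0)=\theta\langle e_1-e_c,A_1q^*\rangle+O(\theta^2)$. For the other $c\ne1$ we have $q_c^*<q_1^*$. We can therefore fix $\theta$ so small that $q^0$ lies in the chosen neighborhood and

$$q_1^0\ne q_c^0\ \ (c\ne1),\qquad\theta_1+\theta_2<\tfrac14,\qquad4\sum_j\theta_j|A_jq^0|\le\beta.\tag{12}$$

Set $c_0=\theta_2/2$. None of these choices depends on $\delta$.

*Step 2: A pattern without low frequencies.* For an integer $N\ge2$, let $\Pi$ be the orthogonal projection onto the space $\mathcal T$ of real trigonometric polynomials of degree less than $N$. It acts on vector functions componentwise.

Choose disjoint closed intervals $I_1,I_2\subset(0,1/4)$ of lengths $\theta_1,\theta_2$. Define

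$$I_{j,k}=\frac{k+I_j}N,\qquad S_j=\bigcup_{k=1}^{N-1}I_{j,k},\qquad H=\{t:2Nt\bmod1\in[\tfrac12,1)\}.$$

The set $H$ has positive distance from $S_1\cup S_2$. Adding the omitted arc $I_{j,0}$ to $S_j$ produces a set of period $1/N$, so

$$\Pi1_{S_j}=\theta_j-\Pi1_{I_{j,0}}.\tag{13}$$

The function $2\cdot1_H-1$ has mean zero and period $1/(2N)$. Hence $\Pi(2\cdot1_H\phi)=\phi$ for all $\phi\in\mathcal T$. We compensate for the omitted arcs by

$$r_0=-2\cdot1_H\sum_j(\Pi1_{I_{j,0}})\,A_jq^0.$$

We have $\|\Pi1_{I_{j,0}}\|_\infty\le(2N-1)\theta_j/N$ and $\|\Pi1_{I_{j,0}}\|_{L^2}\le(\theta_j/N)^{1/2}$. Thus $|r_0|\le\beta$ by (12), and we can fix $N$ so large that $\int|r_0|\le\beta\delta/2$.

Apply Lyapunov's theorem on $\{r_0\ne0\}$ with $w=|r_0|/\beta$. Let $\phi$ consist of the constant $1$ and the products of $\beta r_0/|r_0|$ with a basis of $\mathcal T$. We obtain a set $E\subset H$ of measure at most $\delta/2$ such that $r_1=1_E\,\beta r_0/|r_0|$ satisfies $\Pi r_1=\Pi r_0$. By (11) and (13),

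$$\Pi\Big(Aq^0-\sum_j1_{S_j}A_jq^0+r_1\Big)=v^*.\tag{14}$$

*Step 3: Prescribing the signs.* Since one arc was omitted, $S_j$ is the non-negativity set of an element of $\mathcal T$. With $t_{j,k}$ the midpoint of $I_{j,k}$, put

$$\psi_j(t)=-\prod_{k=1}^{N-1}\Big(\cos\frac{\pi\theta_j}N-\cos2\pi(t-t_{j,k})\Big),\qquad\Psi=\psi_1w_1+\psi_2w_2.$$

The function $\psi_j$ is positive in the interior of $S_j$ and negative outside $S_j$. It has simple zeros at the endpoints.

Fix an interval $J\subset H$ of positive length at most $\delta/2$. The map $\phi\mapsto\Pi(1_J\phi)$ is positive definite on $\mathcal T$. Hence there is a linear map $\operatorname{Ext}:\mathcal T\to L^\infty$ such that $\operatorname{Ext}\phi$ vanishes outside $J$ and $\Pi\operatorname{Ext}\phi=\phi$.

Give each $a\in\Gamma_j$ its own copy $S_a(z)$ of $S_j$. The endpoints of all these copies are displaced by separate coordinates of a vector $z$ in a cube $[-h,h]^m$. Define

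$$g_z=Aq^0-\sum_{a\in\Gamma}1_{S_a(z)}\,n_a(q^0)\,a+r_1.$$

We call the closed $h$-neighborhoods of the endpoints *windows*. Fix $h>0$ so small that the windows are disjoint and miss $H$, and that $\psi_j'\ne0$ on the windows of $S_j$. By (14), we may also require $|\operatorname{Ext}(v^*-\Pi g_z)|\le\beta/2$ for all $z$.

With $\varepsilon=\lambda^{N(N-1)}$, define

$$r_2=\operatorname{Ext}\big(v^*-\Pi g_z+\varepsilon T_\lambda^{-1}\Psi\big),\qquad v_z=T_\lambda(g_z+r_2).$$

As $\lambda\to0$ we have $\varepsilon T_\lambda^{-1}\Psi=O(\lambda^{N-1})$, so $|r_2|\le\beta$ for small $\lambda$. By construction $\Pi v_z=v^*+\varepsilon\Psi$. Since $g_z+r_2$ is uniformly bounded, the remaining frequencies of $v_z$ have $C^1$ norm

$$O\Big(\sum_{n\ge N}n\lambda^{n^2}\Big)=O(\lambda^{N^2})=o(\varepsilon).$$

Therefore

$$(v_z-v^*)/\varepsilon\to\Psi\quad\text{in }C^1(\mathbb T),\text{ uniformly in }z.\tag{15}$$

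For $a\in\Gamma_j$, (a) and (b) now give $(\langle a,v_z\rangle-1)/\varepsilon\to\psi_j$ in $C^1$. For small $\lambda$, this function has exactly one zero in each window of $S_j$ and no others. The zeros are simple and depend continuously on $z$. Their displacements define a continuous map of the cube into itself.

By Brouwer's theorem this map has a fixed point $z$. For $v=v_z$ we then have

$$\{t:\langle a,v(t)\rangle\ge1\}=S_a(z)\qquad(a\in\Gamma).$$

For small $\lambda$, all $a\notin\Gamma$ satisfy $\langle a,v\rangle<1$ everywhere.

*Step 4: Verification.* Set $q=q^0+R(r_1+r_2)$. Let $\zeta(t,y)$ be the sum of all $a\in\mathcal A_y$ with $\langle a,v(t)\rangle<1$. Property 2 holds because $r_1+r_2$ is bounded by $2\beta$ and vanishes outside $E\cup J$.

On $H$ no term is omitted from $\zeta$, so $\sum_yq_y\zeta(\cdot,y)=Aq=g_z+r_2$. Outside $H$ we have $q=q^0$ and $r_1=r_2=0$, and the sum again equals $g_z+r_2$. This proves property 1.

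By (15), for small $\lambda$ all maximizers of $v(t)$ lie in $\{1\}\cup Y^*$. For $c\in Y^*$, the function $(v_1-v_c)/\varepsilon$ converges uniformly to $\chi(\psi_1-\psi_2)$. This limit has opposite strict signs on the compact sets $S_1$ and $S_2$. Thus class $1$ is the only maximizer on one of these sets, and is not a maximizer anywhere on the other.

By (12), class $1$ is either the only maximizer of $q^0$ or not a maximizer of $q^0$. So one of the two sets has the property required of $Z$. Both miss $H$ and have measure at least $\theta_2(N-1)/N\ge c_0$. ■

### 5.3 A Counterexample with Bounded Density

The period of the construction is tied to the bandwidth. To obtain one distribution that fails at infinitely many sample sizes, we combine perturbations at different scales by the classical gliding hump method. This is possible because $c_0$ does not depend on $\delta$.

**Proposition 12** *Let $\tau=\limsup\tau_\ell<\infty$ and $M\tau>\kappa^*$. For every tie-breaking rule, the machine is inconsistent for some compactly supported $P$ with $|\rho|_1\le M$.*

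**Proof** Restrict $\ell$ to a subsequence with $\tau_\ell\to\tau$. Take $q^0$ and $c_0$ from Lemma 11 with $\kappa=M\tau$. Let $\Delta$ be the smallest positive value of $\max_yq_y^0-q_c^0$, and put $c_1=c_0\Delta/(2M\tau)$.

Fix disjoint cubes $Q_0,Q_1$ of volume $1/M$. We specify class densities with $|\rho|_1\le M$ on $Q_0$. The remaining probability mass is always spread uniformly over $Q_1$ with label $1$. Start with the distribution $P^{(0)}$ given by $\rho=q^0/\tau$ on $B_0=Q_0$, and with $\ell_0=1$.

Suppose that $P^{(n-1)}$ has class densities $q^0/\tau$ on a set $B=B_{n-1}\subset Q_0$ of volume greater than $1/(2M)$. Apply Lemma 11 with

$$\delta_n=\frac{2^{-n}\min\{1,c_1\}}{8(\ell_{n-1}+2)}.$$

Let $t_\ell(x)\in\mathbb T$ be the first coordinate of $x$ multiplied by $\sqrt{\gamma(\ell)\ln(1/\lambda)}/\pi$. Comparing Fourier multipliers gives $G_\ell*(\phi\circ t_\ell)=(T_\lambda\phi)\circ t_\ell$ for bounded $\phi$. Rapidly oscillating periodic functions converge weakly to their means, so for measurable $S\subset\mathbb T$,

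$$\operatorname{vol}\{x\in B:t_\ell(x)\in S\}\to\operatorname{vol}(B)\operatorname{vol}(S).\tag{16}$$

Replace the class densities on $B$ by $q\circ t_\ell/\tau$. We apply Lemma 9 with $\varrho=M1_{Q_0\cup Q_1}$, $F_\ell=v\circ t_\ell/\tau_\ell$, and $\zeta_\ell(x,y)=\zeta(t_\ell(x),y)$. Its hypothesis holds because $\tau_\ell\to\tau>0$ and, by property 1,

$$\int_B|G_\ell*g_\ell-v\circ t_\ell/\tau|\le dM\int_BG_\ell*1_{X\setminus B}\to0.$$

Thus $\mathbb E\int_B|f_\ell-v\circ t_\ell|\to0$.

On the compact set $Z$, the largest component of $v$ exceeds all components indexed by $\arg\max q^0$ by a fixed positive amount. Hence a wrong class wins strictly on $B\cap t_\ell^{-1}(Z)$, except on a set of vanishing expected volume. By (16), the lower limit of the expected excess risk is at least $\operatorname{vol}(B)c_0\Delta/\tau>c_1$.

Choose $\ell_n>\ell_{n-1}$ so large that the expected excess risk exceeds $c_1$ and the modified part of $B$ has volume at most $2\delta_n/M$. The latter is possible by (16). Call the resulting distribution $P^{(n)}$, and let $B_n$ be the unmodified part of $B$. Since $\sum_n2\delta_n<1/2$, the induction continues.

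The total variation distance between $P^{(n)}$ and $P^{(n-1)}$ is at most $4\delta_n$. So $P^{(n)}$ converges in total variation to a distribution $P$ with inputs in $Q_0\cup Q_1$ and $|\rho|_1\le M$. The distance from $P^{(n)}$ to $P$ is at most $c_1/(2(\ell_n+2))$.

At sample size $\ell$, the expected risk is $(\ell+1)$-Lipschitz in total variation, and the Bayes risk is $1$-Lipschitz. Under $P$ we therefore have

$$\mathbb E\mathcal R(f_{\ell_n})-\mathcal R^*\ge c_1/2\quad\text{for every }n\ge1.\qquad■$$

If $\kappa^*<\infty$ and $\limsup\tau_\ell>0$, the proposition applies for large $M$. Together with Proposition 10, this proves Theorem 2.

## 6. Conclusion

One constant per machine describes how far regularization can be weakened before consistency is lost. For WW, OVA, MMR, and ATS with at least four classes, we have identified all deterministic parameter sequences that give universal consistency. For LLW and three-class ATS, every bounded sequence $\ell C(\ell)$ is admissible. This answers the question of Doğan et al. (2016). For distributions with a density, the same constants apply on the larger scale $C\asymp\gamma^{p/2}/\ell$, and exceeding them produces errors that no tie-breaking rule can repair.

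Our results concern machines without offsets. We have not classified universal consistency for unbounded $\kappa_\ell$ when $\kappa^*=\infty$, or consistency over densities for unbounded $\tau_\ell$.
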